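\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Top-Two Thompson Sampling at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a non-asymptotic analysis of top-two Thompson sampling for best-arm identification, with Gaussian rewards and with arbitrary rewards in $[0,1]$. We show that the unmodified algorithm needs $O(\Lambda\log(\Lambda/\delta))$ samples in expectation for every error level $\delta$ and every instance with a unique best arm. Here $\Lambda$ is at most the number of arms plus a constant times the sum of the inverse squared gaps. We also show that the expected number of samples is at most $(1+\eta)T_\beta\log(1/\delta)+O(\eta^{-3}\Lambda\log^2(\Lambda/\eta))$ for every $\eta\in(0,1)$, where $T_\beta$ is the sharp asymptotic constant. Finally, we show that the term $\Lambda\log\Lambda$ cannot be removed, and that all moments of the stopping time above the first can be infinite. These results follow from the observation that one round of the algorithm is one cycle of Batched Thompson sampling, which lets us bound the stopping time with tools from regret analysis.
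\end{abstract}

\section{Introduction}

In best-arm identification, an agent samples $K$ arms until she can name the one with the largest mean, with error probability at most $\delta$. Top-two Thompson sampling (TTTS), proposed by Russo \cite{russo}, is one of the best known rules for this task. The agent draws from her posterior until two different arms have come out on top, and then samples the first with probability $\beta$ and the second otherwise. In an online experiment or a simulation study, $\delta$ is a moderate number such as $0.05$ and the gaps between the arms are small. A guarantee for a fixed instance as $\delta\to0$ says little about this regime.

The known frequentist bounds on the sample complexity of TTTS are of this asymptotic kind. Building on Qin et al.\ \cite{qin}, Shang et al.\ \cite{shang} showed that it takes $(1+o(1))T_\beta\log(1/\delta)$ samples for Gaussian arms with distinct means. Jourdan et al.\ \cite{revisited} extended this to bounded rewards, and You et al.\ \cite{you} to an adaptive choice of $\beta$. Jourdan et al.\ \cite{revisited} called bounds valid for any $\delta$ ``a most pressing open question''.

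Later work answered versions of this question for other sampling rules. Jourdan and Degenne \cite{ttucb} replaced posterior sampling by upper confidence bounds. Their bound, for Gaussian arms, has leading constant $2T_{1/2}$ and a remainder of order $(H\log H)^a$ with $a>1$, where $H$ is the sum of the inverse squared gaps. Recently, Nguyen and Dam \cite{nguyen} obtained the constant $T_\beta$ for Bernoulli arms and a rule whose leader is the empirical best arm. Their bound in expectation needs distinct means, an exploration assumption or forced exploration, and it is stated with unspecified instance-dependent constants.

In this paper, we answer the question for TTTS itself. Our starting point is the notion of a \emph{cycle}, which Kalkanl\i{} and \"Ozg\"ur \cite{batched} introduced to reduce the number of batches in regret minimization. A cycle is a run of Thompson sampling with a frozen posterior that ends once a second arm has appeared. We observe that the two ends of a cycle are exactly the two candidates of TTTS. Every cycle contains a suboptimal arm, which is the fact that \cite{batched} uses to bound the number of batches by the regret. Here it turns a bound on the number of rounds into a regret calculation. The role of the time horizon is played by the expected cycle length, and the stopping rule keeps this length polynomial in $t/\delta$ at time $t$.

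Our main contribution is a bound that holds for all $\delta$, has a leading constant arbitrarily close to $T_\beta$, and has a remainder that is nearly linear in the complexity of the instance. It requires no forced exploration and no inflation of the posterior variance. To the best of our knowledge, no earlier bound for a top-two rule has both this leading constant and such a remainder, even for Gaussian rewards. We also prove a lower bound for TTTS which shows that the order of the Gaussian remainder is correct.

\section{Problem Formulation}

\subsection{Notations}

Logarithms are natural, $x_+=\max\{x,0\}$, and $\ind(\cdot)$ is the indicator function. We write $Q(x)$ for the upper tail of the standard normal law, $\mathrm{kl}(p,q)$ for the Bernoulli relative entropy, and $\mu(F)$ for the mean of $F$. The letters $C,c,C_1,\dots$ denote positive constants that depend only on the design parameters $\beta$ and $h_0$ introduced below. They never depend on $K$, $\delta$ or the reward distributions. The values of $C$ and $c$ may change from line to line.

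\subsection{Fixed-Confidence Best-Arm Identification}\label{setting}

There are $K\ge2$ arms. The $k^{th}$ pull of arm $i$ returns $Y_{i,k}\sim F_i$, and all rewards are independent. The means satisfy $\mu_1>\mu_2\ge\dots\ge\mu_K$. We set $\Delta_i=\mu_1-\mu_i$ and $H=\sum_{i\ge2}\Delta_i^{-2}$. We consider two models.
\begin{itemize}
\item In the \emph{Gaussian model}, $F_i=\mathcal N(\mu_i,1)$. For $y\in\I=\mathbb R$ we set $\chi(y)=1$ and
\[
\kappa^+(F,y)=\tfrac12(y-\mu(F))_+^2,\qquad \kappa^-(F,y)=\tfrac12(\mu(F)-y)_+^2 .
\]
\item In the \emph{bounded model}, the $F_i$ are arbitrary laws on $[0,1]$. For $y\in\I=(0,1)$ we set $\chi(y)=1/(1-y)$ and
\begin{align*}
\kappa^+(F,y)&=\max_{0\le\lambda\le1}\Ex_F\log\Big(1-\lambda+\lambda\frac{1-Y}{1-y}\Big),\\
\kappa^-(F,y)&=\max_{0\le\lambda\le1}\Ex_F\log\Big(1-\lambda+\lambda\frac Yy\Big).
\end{align*}
\end{itemize}
These are the smallest relative entropies from $F$ to a law in the model with mean above, respectively below, $y$ \cite{honda}.

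Let $A_t$ be the arm pulled at time $t$, $N_i(t)$ the number of pulls of arm $i$ up to time $t$, and $\hat F_{i,m}$ the empirical law of its first $m$ rewards. Define
\[
W(F,G;m,m')=\inf_{y\in\I}\{m\,\kappa^-(F,y)+m'\kappa^+(G,y)\}.
\]
The empirical evidence that arm $i$ beats arm $j$, and its population version for $i=1$, are
\[
\hat W_t(i,j)=W\big(\hat F_{i,N_i(t)},\hat F_{j,N_j(t)};N_i(t),N_j(t)\big),\qquad W_j(m,m')=W(F_1,F_j;m,m').
\]
The agent uses the generalized likelihood ratio stopping rule
\[
\tau=\inf\Big\{t\ge K:\max_i\min_{j\ne i}\hat W_t(i,j)>h(t,\delta)\Big\}
\]
and then recommends the arm with the largest empirical mean. With $L=\log(e/\delta)$, we assume that for some constant $h_0$,
\begin{equation}\label{threshold}
0\le h(t,\delta)\le L+h_0\log(tL)\qquad\text{for all }t\ge K.
\end{equation}
The standard thresholds satisfy \eqref{threshold} with an absolute $h_0$. They are $\log((K-1)/\delta)+2\log(1+t/2)+2$ for bounded rewards \cite{revisited}, and the threshold of \cite{mixture}, in the form used by \cite{ttucb}, for Gaussian rewards. With these thresholds the error probability is at most $\delta$ under any sampling rule.

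For $\beta\in(0,1)$ we set $b=\min\{\beta,1-\beta\}$ and define the characteristic times
\[
T_\beta^{-1}=\max\Big\{\min_{j\ge2}W_j(\beta,w_j):w_j\ge0,\ \sum_{j\ge2}w_j=1-\beta\Big\},\qquad T^*=\inf_\beta T_\beta .
\]
Any algorithm that errs with probability at most $\delta$ on all instances of the model satisfies
\begin{equation}\label{lower}
\Ex[\tau]\ge T^*\log\frac1{2.4\delta},
\end{equation}
see \cite{garivier,ajg}. Moreover $T_{1/2}\le2T^*$ \cite{russo,revisited}. Our bounds involve the complexity
\[
\Lambda=K+\inf_{\mu_2<y<\mu_1}\Big\{\frac{\chi(y)}{\kappa^-(F_1,y)}+\sum_{i\ge2}\frac1{\kappa^+(F_i,y)}\Big\}.
\]
We check in Appendix \ref{kappa} that
\begin{equation}\label{Lambda}
bT_\beta\le\Lambda\le K+\min\{16H,\ 4\chi(\mu_1)T^*\},
\end{equation}
where $\chi(1)=\infty$ in the bounded model.

\section{Top-Two Thompson Sampling}

In this section, we describe TTTS in terms of cycles. After $t\ge K$ pulls the agent holds a product law $\Pi_t$ for $\theta=(\theta_1,\dots,\theta_K)$, which we call the posterior. Let $m=N_i(t)$. In the Gaussian model, $\theta_i\sim\mathcal N(\mu(\hat F_{i,m}),1/m)$. In the bounded model,
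\[
\theta_i=D_0+\sum_{k=1}^mD_kY_{i,k},\qquad (D_0,\dots,D_{m+1})\sim\mathrm{Dirichlet}(1,\dots,1).
\]
This is the sampler of \cite{revisited}, adapted from \cite{riou}. For Bernoulli rewards it is the usual Beta posterior of a uniform prior. In both models $\theta_i$ has a positive density on $\I$.

The \emph{winner} of a draw $\theta$ is its largest coordinate. A \emph{cycle} is a sequence of independent draws from $\Pi_t$, stopped as soon as a winner differs from the first one. Its first winner is the \emph{leader} and its last winner is the \emph{challenger}. For example, the winners $2,2,2,1$ form a cycle of length four with leader $2$ and challenger $1$.

\medskip
\begin{algorithm}[H]
\textbf{Input:} $\beta\in(0,1)$, error level $\delta$, threshold $h$\\
\textbf{Initialization:} pull each arm once and set $t=K$\\
\While{$\max_i\min_{j\ne i}\hat W_t(i,j)\le h(t,\delta)$}{
Simulate one cycle from $\Pi_t$\\
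Draw an independent $U_{t+1}\sim\mathrm{Bernoulli}(\beta)$\\
Pull the leader if $U_{t+1}=1$ and the challenger otherwise\\
$t\gets t+1$
}
\textbf{Output:} the arm with the largest empirical mean
\caption{Top-Two Thompson Sampling \cite{russo}}
\end{algorithm}
\medskip

In \cite{batched} every draw of a cycle is played, and the rewards at its two ends update the posterior. In TTTS the draws are simulated and one of the two ends is played.

Let $\alpha_i(t)$ be the probability that arm $i$ wins a single draw. Given that the leader is $j$, the number of further draws is geometric with mean $1/(1-\alpha_j)$. Hence the expected cycle length $\ell(t)$ and the probability $v_i(t)$ that arm $i$ appears in the cycle are
\begin{equation}\label{cycle}
\ell=1+\sum_j\frac{\alpha_j}{1-\alpha_j},\qquad v_i=\alpha_i\Big(1+\sum_{j\ne i}\frac{\alpha_j}{1-\alpha_j}\Big).
\end{equation}
The conditional probability $\psi_i(t)$ that $A_{t+1}=i$ satisfies $\psi_i\ge bv_i$ and $\psi_i\ge\beta\alpha_i$.

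\section{Main Results}

We start with a bound that holds uniformly over instances and error levels.

\begin{theorem}\label{thm1}
Consider either model of Section \ref{setting}. For every instance and every $\delta\in(0,1)$, TTTS satisfies
\[
\Ex[\tau]\le C\Lambda\log(\Lambda/\delta).
\]
\end{theorem}

The proof is in Section \ref{pthm1}. By \eqref{Lambda}, the bound is $O(H\log(H/\delta))$ when the gaps are at most one. This matches the guarantee of LUCB \cite{lucb}, whose sampling rule is tuned to $\delta$. The bound also adapts to the reward distributions. Suppose that $T^*\ge K$ and, in the bounded model, that $\mu_1\le0.9$. Then \eqref{lower} and \eqref{Lambda} put TTTS within a factor $O(\log T^*)$ of every correct algorithm, for all $\delta\le1/4$. This matters for rare conversions: if Bernoulli arms have means of order $p$, then $T^*$ is of order $pH$.

We next recover the sharp leading constant.

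\begin{theorem}\label{thm2}
Let $\gamma=1$ in the Gaussian model and $\gamma=2$ in the bounded model. For every instance and all $\delta,\eta\in(0,1)$, TTTS satisfies
\[
\Ex[\tau]\le(1+\eta)T_\beta\log(1/\delta)+C\eta^{-3}\Lambda\log^\gamma(\Lambda/\eta).
\]
The same bound holds if, given the leader $i$, the challenger is instead a minimizer over $j\ne i$ of $\hat W_t(i,j)$ or of $\hat W_t(i,j)+\log N_j(t)$.
\end{theorem}

The proof is in Section \ref{pthm2}. The two variants are T3C \cite{shang} and TS-TCI \cite{revisited}. The theorem therefore covers all three algorithms of \cite{revisited} that have a Thompson sampling leader. It does not cover empirical best leaders or an adaptive $\beta$.

Compared with \cite{ttucb}, Theorem \ref{thm2} lowers the factor in front of $T_{1/2}$ from $2$ to $1+\eta$, lowers the Gaussian remainder from $(H\log H)^a$ to $H\log H$ when the gaps are at most one, and extends to nonparametric rewards. The finite-confidence bounds with leading constant $T^*$ that are surveyed in \cite{ttucb}, such as that of \cite{games}, have remainders at least quadratic in $H$. Compared with \cite{nguyen}, the dependence on the instance is explicit. On the other hand, for a fixed instance as $\delta\to0$, optimizing $\eta$ gives a second-order term of order $L^{3/4}$ up to logarithms, which is larger than their $\sqrt{L\log L}$.

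Some algorithms replace the factor $\log\Lambda$ by an iterated logarithm, in high-probability bounds \cite{karnin}. Our last result shows that this is impossible for the expected stopping time of TTTS.

\begin{theorem}\label{thm3}
Consider the Gaussian model with means $(\Delta,0,0)$, and suppose that $h(t,\delta)\ge\log(1/\delta)+4\log\log(et)$. There are an absolute constant $\delta_0>0$ and a constant $\Delta_0(\beta)>0$ such that, for all $\delta\le\delta_0$, TTTS satisfies
\begin{align}
\Ex[\tau]&\ge c\,\Delta^{-2}\log(1/\Delta)&&\text{for all }0<\Delta\le\Delta_0,\label{lb1}\\
\Ex[\tau^r]&=\infty&&\text{for all }\Delta>0\text{ and }r>1.\label{lb2}
\end{align}
\end{theorem}

The proof is in Appendix \ref{pthm3}. The standard Gaussian threshold meets the hypothesis. Theorem \ref{thm1}, \eqref{lower} and \eqref{lb1} thus show that $\Ex[\tau]$ has exact order $\Delta^{-2}\log(1/(\Delta\delta))$ on these instances, for small $\Delta$ and $\delta$. Balagopalan et al.\ \cite{brake} left open whether top-two algorithms have exponentially tailed stopping times. By \eqref{lb2}, TTTS does not.

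\section{Technical Analysis}

We fix a level $y_0\in(\mu_2,\mu_1)$ such that
\begin{equation}\label{level}
\frac{\chi_0}{\kappa_1}+\sum_{i\ge2}\frac1{\kappa_i}\le\Lambda-1,
\end{equation}
where $\chi_0=\chi(y_0)$, $\kappa_1=\kappa^-(F_1,y_0)$ and $\kappa_i=\kappa^+(F_i,y_0)$ for $i\ge2$. The posterior mass on the wrong side of this level is
\[
q_1(t)=\Pi_t(\theta_1\le y_0),\qquad q_i(t)=\Pi_t(\theta_i>y_0)\quad(i\ge2).
\]

\subsection{Proof of Theorem \ref{thm1}}\label{pthm1}

The first lemma is the core of the argument. Inequality \eqref{single} is the one-draw comparison of Agrawal and Goyal \cite{agrawal}. Inequality \eqref{whole} applies it to a whole cycle, following the idea of \cite{batched}.

\begin{lemma}\label{lemcycle}
At every time $t\ge K$,
\begin{align}
1-\alpha_1&\le\min\Big\{\frac{\alpha_1}{1-q_1},\,q_1\Big\}+\sum_{i\ge2}\min\{\alpha_i,q_i\},\label{single}\\
1&\le\min\Big\{\frac{2v_1}{1-q_1},\,\ell q_1\Big\}+\sum_{i\ge2}\min\{v_i,\ell q_i\}.\label{whole}
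\end{align}
\end{lemma}

\begin{proof}
For $i\ge2$, let $B_i$ be the set of draws won by arm $i$ with $\theta_i>y_0$. Let $B_1$ be the set of all other draws won by a suboptimal arm. Then $\Pi_t(B_i)\le\min\{\alpha_i,q_i\}$ for $i\ge2$. On $B_1$ every coordinate is at most $y_0$, so $\Pi_t(B_1)\le q_1$. By independence of the coordinates,
\[
\alpha_1\ge(1-q_1)\,\Pi_t\big(\max_{j\ge2}\theta_j\le y_0\big)\ge(1-q_1)\Pi_t(B_1).
\]
This proves \eqref{single}.

Every cycle contains a draw won by a suboptimal arm, so it meets one of $B_1,\dots,B_K$. By Wald's identity, it meets $B_i$ with probability at most $\ell\,\Pi_t(B_i)\le\ell q_i$. For $i\ge2$ this probability is also at most $v_i$. It remains to bound the probability of meeting $B_1$ by $2v_1/(1-q_1)$. If $\alpha_1>1/2$, this quantity exceeds one. If $\alpha_1\le1/2$, then \eqref{cycle} gives $\ell\alpha_1\le2v_1$, and so $\ell\,\Pi_t(B_1)\le2v_1/(1-q_1)$.
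\end{proof}

The next two lemmas are proved in Appendices \ref{pposterior} and \ref{pcharge}. The first connects the posterior to the stopping rule. The second bounds the sampling effort spent on arms whose posterior still has appreciable mass on the wrong side of $y_0$.

\begin{lemma}\label{lemposterior}
For $t\ge K$, $i\ne j$ and $w=\hat W_t(i,j)$,
\[
\frac{e^{-w}}{Ct^3(1+w)}\le\Pi_t(\theta_j\ge\theta_i)\le Ct^2(1+w)e^{-w}.
\]
\end{lemma}

\begin{lemma}\label{lemcharge}
Fix $x,a\ge0$, and call arm $i$ \emph{unsettled} at time $t$ if $q_i(t)>e^{-x}t^{-a}$. Let
\[
u_1(t)=\frac{\ind(\text{arm $1$ is unsettled})}{1-q_1(t)},\qquad u_i(t)=\ind(\text{arm $i$ is unsettled})\quad(i\ge2).
\]
For any sampling rule that first pulls each arm once, and any bounded stopping time $T\ge K$,
\[
\Ex\Big[\sum_{t=K}^{T-1}\sum_{i=1}^K\psi_i(t)u_i(t)\Big]\le C\Lambda\big(x+(1+a)\log\Ex[T]+\log\Lambda\big).
\]
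\end{lemma}

Suppose that $K\le t<\tau$, and write $h=h(t,\delta)$. For every $i$ there is a $j\ne i$ with $\hat W_t(i,j)\le h$. Lemma \ref{lemposterior} gives
\[
1-\alpha_i\ge\Pi_t(\theta_j\ge\theta_i)\ge\frac{e^{-2h}}{Ct^3}.
\]
By \eqref{cycle}, \eqref{threshold} and $K\le t$, there is a constant $C_1$ such that $2K\ell(t)\le e^{C_1L}t^{C_1}$.

We apply Lemma \ref{lemcharge} with $x=C_1L$ and $a=C_1$. Each settled arm contributes at most $\ell q_i\le1/(2K)$ to \eqref{whole}. Since $\psi_i\ge bv_i$, we obtain
\[
\frac12\le\frac2b\sum_i\psi_i(t)u_i(t)\qquad\text{for }K\le t<\tau.
\]
Let $T=\min\{\tau,n\}$ with $n>K$. Summing over $t<T$ and taking expectations gives
\[
\Ex[T]\le K+C\Lambda\big(L+\log\Ex[T]+\log\Lambda\big).
\]
By the elementary inequality \eqref{absorb} of Appendix \ref{tools}, the term containing $\log\Ex[T]$ is at most $\Ex[T]/2+C\Lambda\log\Lambda$. Hence $\Ex[T]\le C\Lambda(L+\log\Lambda)$, and letting $n\to\infty$ finishes the proof.

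\subsection{Proof of Theorem \ref{thm2}}\label{pthm2}

We need one more estimate, which is proved in Appendix \ref{pstable}.

\begin{lemma}\label{lemstable}
There is a random variable $\xi\ge0$ with $\Ex[\xi^2]\le C$ such that, almost surely, for all $t\ge K$ and $j\ge2$,
\[
\Big|\sqrt{\hat W_t(1,j)}-\sqrt{W_j(N_1(t),N_j(t))}\Big|\le C(\xi+\log t)^{\gamma/2}.
\]
\end{lemma}

Let $T=\min\{\tau,n\}$ with $n>K$, and assume that $\eta\le1/2$.

\paragraph{Most rounds are regular.}
Let $\hat w_t=\min_{k\ge2}\hat W_t(1,k)$ and $z_t=C_2\log(tL)$, where $C_2\ge1$ is chosen below. For $K\le t<T$, call round $t+1$ \emph{regular} if its leader is arm $1$ and its challenger $j$ satisfies $\hat W_t(1,j)\le\hat w_t+z_t$. Let $J$ be the number of irregular rounds among $K+1,\dots,T$.

As in \cite{ttucb}, we count wrong leaders by a regret argument. With $x=0$ and $a=3$, inequality \eqref{single} gives
\[
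1-\alpha_1\le Kt^{-3}+\beta^{-1}\sum_i\psi_iu_i .
\]
Next suppose that $\hat W_t(1,j)=\hat w_t+z$ with $z>z_t$. Before stopping, $\hat w_t\le h(t,\delta)\le CtL$. By Lemma \ref{lemposterior}, the probability of leader $1$ and challenger $j$ is
\[
\frac{\alpha_1\alpha_j}{1-\alpha_1}\le\frac{\Pi_t(\theta_j\ge\theta_1)}{\max_{k\ge2}\Pi_t(\theta_k\ge\theta_1)}\le Ct^7L^2(1+z)e^{-z}\le t^{-3},
\]
provided that $C_2$ is large enough. For the two other challengers in the theorem, every round with leader $1$ is regular. Since $\sum_{t\ge K}Kt^{-3}\le1$, Lemma \ref{lemcharge} yields
\begin{equation}\label{J}
\Ex[J]\le C\Lambda(\log\Ex[T]+\log\Lambda).
\end{equation}

We measure time by $s_t=N_1(t)/\beta$, and let $V=\max_{K\le t\le T}|s_t-t|$. Whenever the leader of round $r$ is arm $1$, we have $\ind(A_r=1)=U_r$. Thus $N_1(t)-\beta t$ differs from the martingale $\sum_{r=K+1}^t(U_r-\beta)$ by at most $K+J$. Doob's $L^2$ inequality gives
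\begin{equation}\label{V}
\Ex[V]\le C\big(K+\Ex[J]+\sqrt{\Ex[T]}\big).
\end{equation}

\paragraph{Regular challengers have nearly minimal evidence.}
Let $\bar h=L+h_0\log(TL)$, let $\rho$ be the bound of Lemma \ref{lemstable} at time $T$, and set
\[
D=z_T+4\rho\sqrt{\bar h+z_T}+\rho^2,\qquad m_t=\min_{k\ge2}W_k(N_1(t),N_k(t)).
\]
For $K\le t<T$ we have $\hat w_t\le\bar h$, so Lemma \ref{lemstable} gives $m_t\ge\hat w_t-2\rho\sqrt{\bar h}$. Applying the lemma also to the challenger $j$ of a regular round $t+1$, we obtain
\begin{equation}\label{regular}
W_j(N_1(t),N_j(t))\le\min\{\bar h,m_t\}+D .
\end{equation}

\paragraph{A pathwise bound on $T$.}
Let $(w_j)_{j\ge2}$ attain the maximum that defines $T_\beta$. The function $W_j$ is concave, nondecreasing and homogeneous of degree one, and $W_j(\beta,\cdot)$ is continuous and vanishes at zero. Choose $a_j\in(0,w_j)$ with $W_j(\beta,a_j)=(1-\eta)/T_\beta$. The chord of $W_j(\beta,\cdot)$ over $[a_j,w_j]$ has slope at least $\eta/(T_\beta w_j)$. Concavity and homogeneity therefore give, for $s>0$ and $N\ge0$,
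\begin{align}
W_j(\beta s,N)\le(1-\eta)s/T_\beta&\implies N\le a_js,\label{imp1}\\
W_j(\beta s,N)\ge(1-\eta)s/T_\beta-D&\implies N\ge a_js-w_jT_\beta D/\eta.\label{imp2}
\end{align}

Put $S=T_\beta(\bar h+D)/(1-\eta)$. Let $t_0$ be the last $t\in\{K,\dots,T-1\}$ such that
\[
s_t\le S\qquad\text{and}\qquad m_t\ge(1-\eta)s_t/T_\beta-D .
\]
If there is no such $t$, set $t_0=0$ and $s_0=0$. In either case, \eqref{imp2} shows that
\begin{equation}\label{start}
N_j(t_0)\ge a_js_{t_0}-w_jT_\beta D/\eta\qquad\text{for all }j\ge2.
\end{equation}

Consider a regular round $t+1$ with $t>t_0$ in which an arm $j\ge2$ is pulled. We claim that $N_j(t)\le a_jS$. If $s_t\le S$, then \eqref{regular} and the choice of $t_0$ give $W_j(\beta s_t,N_j(t))\le(1-\eta)s_t/T_\beta$. If $s_t>S$, then \eqref{regular} and monotonicity give $W_j(\beta S,N_j(t))\le\bar h+D=(1-\eta)S/T_\beta$. In both cases the claim follows from \eqref{imp1}.

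Let $J_j$ count the remaining pulls of arm $j$ in rounds $t_0+1,\dots,T$. These occur in irregular rounds, in initial rounds or in round $t_0+1$, so $\sum_jJ_j\le J+K$. The claim and \eqref{start} imply
\begin{align*}
N_j(T)-N_j(t_0)&\le(a_jS-N_j(t_0))_++1+J_j\\
&\le w_j\big(S-s_{t_0}+T_\beta D/\eta\big)+1+J_j .
\end{align*}
Now $\sum_{j\ge2}N_j(t)=t-\beta s_t$. This is at most $(1-\beta)s_{t_0}+V$ at $t=t_0$ and at least $(1-\beta)T-V$ at $t=T$. Summing over $j\ge2$ therefore gives
\begin{equation}\label{pathwise}
T\le T_\beta\Big(\frac{\bar h+D}{1-\eta}+\frac D\eta\Big)+\frac{J+2K+2V}{1-\beta}.
\end{equation}

\paragraph{Taking expectations.}
Let $R=(\xi+\log T)^\gamma+\log L$. Then $\bar h\le L+CR$ and
\[
D\le C(\sqrt{LR}+R)\le\eta^2L+CR/\eta^2 .
\]
Hence \eqref{pathwise} implies
\[
T\le(1+C\eta)T_\beta L+C\eta^{-3}T_\beta R+C(J+K+V).
\]
We take expectations and insert \eqref{J} and \eqref{V}. We use $\log L\le\eta^4L+4\log(1/\eta)$, $\sqrt{\Ex[T]}\le\eta\Ex[T]+1/\eta$ and $T_\beta\le\Lambda/b$. The logarithms of $T$ and $\Ex[T]$ are handled by \eqref{absorb} with $M=\Lambda/\eta^4$. The result is
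\[
\Ex[T]\le(1+C\eta)T_\beta\log(1/\delta)+C\eta\,\Ex[T]+C\eta^{-3}\Lambda\log^\gamma(\Lambda/\eta).
\]
We replace $\eta$ by a small constant multiple of itself, rearrange, and let $n\to\infty$. This proves the theorem.

\begin{thebibliography}{99}

\bibitem{agrawal} S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. \emph{Journal of the ACM}, 64(5), 2017.

\bibitem{ajg} S. Agrawal, S. Juneja, and P. Glynn. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. In \emph{ALT}, 2020.

\bibitem{brake} K. Balagopalan, T. N. Nguyen, Y. Zhao, and K.-S. Jun. Fixing the loose brake: Exponential-tailed stopping time in best arm identification. In \emph{ICML}, 2025.

\bibitem{games} R. Degenne, W. M. Koolen, and P. M\'enard. Non-asymptotic pure exploration by solving games. In \emph{NeurIPS}, 2019.

\bibitem{garivier} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.

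\bibitem{honda} J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{COLT}, 2010.

\bibitem{ttucb} M. Jourdan and R. Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. In \emph{NeurIPS}, 2023.

\bibitem{revisited} M. Jourdan, R. Degenne, D. Baudry, R. de Heide, and E. Kaufmann. Top two algorithms revisited. In \emph{NeurIPS}, 2022.

\bibitem{batched} C. Kalkanl\i{} and A. \"Ozg\"ur. Batched Thompson sampling. arXiv:2110.00202, 2021.

\bibitem{lucb} S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In \emph{ICML}, 2012.

\bibitem{karnin} Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.

\bibitem{mixture} E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{JMLR}, 22, 2021.

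\bibitem{lovasz} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.

\bibitem{ming} J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

\bibitem{nguyen} N. Nguyen and T. Q. Dam. Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.

\bibitem{qin} C. Qin, D. Klabjan, and D. Russo. Improving the expected improvement algorithm. In \emph{NeurIPS}, 2017.

\bibitem{riou} C. Riou and J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. In \emph{ALT}, 2020.

\bibitem{russo} D. Russo. Simple Bayesian algorithms for best arm identification. In \emph{COLT}, 2016.

\bibitem{shang} X. Shang, R. de Heide, P. M\'enard, E. Kaufmann, and M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. In \emph{AISTATS}, 2020.

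\bibitem{erven} T. van Erven, P. D. Gr\"unwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. \emph{JMLR}, 16, 2015.

\bibitem{vlassis} N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

\bibitem{you} W. You, C. Qin, Z. Wang, and S. Yang. Information-directed selection for top-two algorithms. In \emph{COLT}, 2023.

\end{thebibliography}

\newpage
\appendix

\section{Outline}

\begin{enumerate}
\item Appendix \ref{tools} collects the tools we use and proves \eqref{Lambda}.
\item Appendices \ref{pposterior}, \ref{pcharge} and \ref{pstable} prove Lemmas \ref{lemposterior}, \ref{lemcharge} and \ref{lemstable}.
\item Appendix \ref{pthm3} proves Theorem \ref{thm3}.
\end{enumerate}

\section{Technical Tools}\label{tools}

\subsection{Elementary Bounds}

For $z,a\ge0$, the normal tail satisfies the standard bounds
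\begin{equation}\label{tails}
\frac{c\,e^{-z^2/2}}{1+z}\le Q(z)\le\frac{Ce^{-z^2/2}}{1+z},\qquad \frac{e^{-z^2}}4\le Q(z)\le e^{-z^2/2},\qquad Q(z+a)\le e^{-az}Q(z).
\end{equation}
For $u\ge1$, $M\ge2$ and $\gamma\in\{1,2\}$,
\begin{equation}\label{absorb}
M\log^\gamma u\le u+100M\log^\gamma M .
\end{equation}
Indeed, $\log^\gamma u\le16\sqrt u$ settles the case $u\ge256M^2$, and otherwise $\log u\le10\log M$.

\subsection{Log-concave Random Variables}\label{logconcave}

If $Z$ has a log-concave density, then $s\mapsto-\log\Prob(Z\ge s)$ is convex, and Gr\"unbaum's inequality states that $1/e\le\Prob(Z\ge\Ex Z)\le1-1/e$; see \cite{lovasz}. This applies to every nonconstant linear combination of independent exponential variables, or of the coordinates of a $\mathrm{Dirichlet}(1,\dots,1)$ vector. Below, $E_0,E_1,\dots$ are independent exponential variables with mean one. Dividing finitely many of them by their sum gives such a Dirichlet vector.

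\subsection{Validity of Gaffke's Test}\label{gaffke}

For real numbers $z_0,\dots,z_m$, let $p(z)=\Prob(\sum_{k=0}^mE_kz_k\ge0)$. Vlassis and Thomas \cite{vlassis} proved the following conjecture of Gaffke; see also \cite[Theorem 2.1]{ming}.

\begin{quote}
\emph{Let $Z_0>0$ be a constant, and let $Z_1,\dots,Z_m$ be independent with $Z_k\le Z_0$ and $\Ex Z_k\ge0$. Then $\Prob(p(Z)\le u)\le u$ for all $u\in[0,1]$.}
\end{quote}

Their statement is for the nonnegative variables $1-Z_k/Z_0$, whose means are at most one. We use it only in Proposition \ref{propinverse}, for the bounded model. For Bernoulli rewards the case we need is the validity of the exact binomial test.

\subsection{Properties of $\kappa^\pm$ and $W$}\label{kappa}

In both models $\kappa^-(F,\cdot)$ is continuous and nonincreasing on $\I$, and it vanishes exactly for $y\ge\mu(F)$. In the bounded model this follows from Jensen's inequality and the bounds
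\begin{align*}
\kappa^-(F,y)\le\kappa^-(F,y')&\le\kappa^-(F,y)+\log(y/y')&&\text{for }y'<y,\\
\kappa^-(F,y)&\ge\mathrm{kl}(\mu(F),y)&&\text{for }y<\mu(F).
\end{align*}
The last bound uses concavity of the integrand in $Y$. Reflection gives the corresponding statements for $\kappa^+$.

As an infimum of nonnegative linear functions, $W_j$ is concave, nondecreasing, homogeneous and upper semicontinuous. Since $W_j(\beta,0)=0$, the function $W_j(\beta,\cdot)$ is continuous on $[0,\infty)$.

We need two further facts in the bounded model.
\begin{enumerate}
\item[(F1)] If $t\ge2$ and $m,m'\le t$, then restricting the infimum in $W(F,G;m,m')$ to $y\in[1/t,1-1/t]$ increases it by at most $2$. Indeed, projecting $y$ onto this interval decreases one term and increases the other by at most $t\log(t/(t-1))\le2$.
\item[(F2)] Let $f$ be the integrand at an optimal $\lambda$ in $\kappa=\kappa^\pm(F,y)$, and let $\phi(x)=e^{-x}-1+x$. Then $\Ex_Ff=\kappa$, $\Ex_Fe^{-f}\le1$ and hence $\Ex_F\phi(f)\le\kappa$. Indeed, $s\mapsto\Ex_F\log(1-s+se^f)$ attains its maximum over $[0,1]$ at $s=1$. By monotone convergence, its left derivative there is $1-\Ex_Fe^{-f}$.
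\end{enumerate}
Fact (F2) is an instance of the central condition of \cite{erven}, and we use it, as they do, to control fluctuations by the mean.

\begin{proof}[Proof of \eqref{Lambda}]
Take $y_0$ as in \eqref{level}, and take $w_j$ proportional to $1/\kappa_j$ with $\sum_{j\ge2}w_j=1-\beta$. By monotonicity, $W_j(\beta,w_j)\ge\min\{\beta\kappa_1,w_j\kappa_j\}\ge b/\Lambda$. Hence $bT_\beta\le\Lambda$.

At $y=(\mu_1+\mu_2)/2$ we have $\kappa^+(F_i,y)\ge\Delta_i^2/8$ and $\kappa^-(F_1,y)\ge\chi(y)\Delta_2^2/8$. In the bounded model these follow from Pinsker's inequality and from $\mathrm{kl}(\mu_1,y)\ge(\mu_1-y)^2/(2(1-y))$. Hence $\Lambda\le K+16H$.

Finally, $\kappa^-(F_1,y)$ tends to infinity at the left end of $\I$ and to zero as $y\uparrow\mu_1$. So there is a $y<\mu_1$ with $\kappa^-(F_1,y)=1/(2T_\beta)$. The optimal weights then satisfy $w_j\kappa^+(F_j,y)\ge1/(2T_\beta)$. Thus $y>\mu_2$ and $\sum_{j\ge2}1/\kappa^+(F_j,y)\le2T_\beta$. This gives $\Lambda\le K+4\chi(\mu_1)T_\beta$ for every $\beta$.
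\end{proof}

\section{Proof of Lemma \ref{lemposterior}}\label{pposterior}

In the Gaussian model, either $w=0$ and the probability is at least $1/2$, or the probability equals $Q(\sqrt{2w})$. The lemma then follows from \eqref{tails}. The rest of this section treats the bounded model. Related Dirichlet tail estimates appear in \cite{riou,revisited}. We give a proof because we need constants that are uniform in the data.

Fix an arm with rewards $Y_1,\dots,Y_m$, empirical law $\hat F$ and posterior draw $\theta$. For $y\in(0,1)$, put
\[
\kappa=\kappa^+(\hat F,y),\qquad r_k=\frac{Y_k-y}{1-y},\qquad X=\sum_{k=1}^mE_kr_k,
\]
and let $p_m(y)=\Prob(X+E_0\ge0)=\Ex\min\{1,e^X\}$. The event $\{\theta\ge y\}$ is $\{X+E_0\ge yE_{m+1}/(1-y)\}$. Integrating over $E_0$ and then over $E_{m+1}$ gives
\begin{equation}\label{pseudo}
(1-y)\,p_m(y)\le\Pi_t(\theta\ge y)\le p_m(y).
\end{equation}
We claim that
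\begin{equation}\label{onearm}
\frac cm\,e^{-m\kappa}\le p_m(y)\le e(m+1)e^{-m\kappa}.
\end{equation}

Choose $\lambda\in[0,1]$ that maximizes $\sum_k\log(1-\lambda r_k)$, so that the maximum is $m\kappa$. The Chernoff bound with parameter $s=\lambda m/(m+1)$ gives
\[
p_m(y)\le\frac1{1-s}\prod_k\frac1{1-sr_k}\le(m+1)\Big(1+\frac1m\Big)^me^{-m\kappa},
\]
which is the upper bound.

For the lower bound, we may assume that some $r_k\ne0$. Let $\tilde\Prob$ be the law with density $e^{\lambda X+m\kappa}$ with respect to $\Prob$. Under $\tilde\Prob$ the variables $E_k$ are independent exponentials with rates $1-\lambda r_k$, and
\[
e^{m\kappa}p_m(y)=\tilde\Ex\big[e^{-\lambda X}\min\{1,e^X\}\big].
\]
If $\lambda=0$, optimality gives $\tilde\Ex X\ge0$, and the right side is at least $\tilde\Prob(X\ge0)\ge1/e$. If $\lambda=1$, optimality gives $\tilde\Ex X\le0$, and the right side is at least $\tilde\Prob(X\le0)\ge1/e$.

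If $0<\lambda<1$, then $Z=\lambda X$ has mean zero under $\tilde\Prob$. It is a linear combination of $m$ unit exponentials with coefficients $\lambda r_k/(1-\lambda r_k)>-1$. Hence $\tilde\Ex(-Z)_+\le m$ and $\tilde\Prob(Z<-4m)\le1/4$. The convex function $g(s)=-\log\tilde\Prob(Z\ge s)$ therefore satisfies
\[
g(0)-g(-4m)\ge-\log(1-1/e)-\log(4/3)\ge1/6 .
\]
It follows that $g(1)-g(0)\ge1/(24m)$. Since $g(0)\le1$, we get $\tilde\Prob(0\le Z\le1)\ge c/m$. The integrand is at least $1/e$ on this event, which proves \eqref{onearm}.

By reflection, the same bounds hold for lower tails and $\kappa^-$. For $y\in[1/t,1-1/t]$ we have
\[
\Pi_t(\theta_j\ge\theta_i)\ge\Pi_t(\theta_i\le y)\,\Pi_t(\theta_j\ge y).
\]
Optimizing over $y$ and using \eqref{pseudo}, \eqref{onearm} and (F1) gives the lower bound $ct^{-3}e^{-w}$.

For the upper bound, consider the independent variables
\[
X_i=N_i(t)\,\kappa^-(\hat F_{i,N_i(t)},\theta_i),\qquad X_j=N_j(t)\,\kappa^+(\hat F_{j,N_j(t)},\theta_j).
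\]
By monotonicity of $\kappa^\pm$ and \eqref{onearm}, each exceeds $x$ with probability at most $et\,e^{-x}$. Their sum is thus stochastically dominated by $2\log(et)+E_1+E_2$. Since $\theta_j\ge\theta_i$ implies $X_i+X_j\ge w$, we conclude that $\Pi_t(\theta_j\ge\theta_i)\le e^2t^2(1+w)e^{-w}$.

\section{Proof of Lemma \ref{lemcharge}}\label{pcharge}

\subsection{Estimation Error Bound}

Let $\hat\kappa_{i,m}$ be defined like $\kappa_i$, with $\hat F_{i,m}$ in place of $F_i$. Call the pair $(i,m)$ \emph{bad} if $\hat\kappa_{i,m}\le\kappa_i/4$.

\begin{proposition}\label{propbad}
For every arm $i$, $\ \sum_{m\ge1}\Prob((i,m)\text{ is bad})\le C\log(\Lambda)/\kappa_i$.
\end{proposition}

\begin{proof}
In the Gaussian model, a bad pair requires the empirical mean to move at least halfway from $\mu_i$ to $y_0$. This has probability at most $e^{-m\kappa_i/4}$, and the claim follows.

In the bounded model, take $f$ from (F2) for $\kappa_i$. We have $\kappa_2\le y_0/(1-y_0)$ and $\kappa_1\le(1-y_0)/y_0$. By \eqref{level}, both $1/y_0$ and $1/(1-y_0)$ are at most $\Lambda$, so $f\le\log\Lambda$.

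Let $s=1/(2+\log\Lambda)$. Then $\phi(sx)\le s\phi(x)/2$ for all $x\le\log\Lambda$. For $x\le0$ this follows from $\phi(sx)\le s^2\phi(x)$. For $x>0$ it follows from $x^2/(2+x)\le\phi(x)\le x^2/2$. Hence
\[
\Ex e^{-sf}=1-s\kappa_i+\Ex\phi(sf)\le e^{-s\kappa_i/2}.
\]
Since $m\hat\kappa_{i,m}\ge\sum_{k\le m}f(Y_{i,k})$, the Chernoff bound shows that $(i,m)$ is bad with probability at most $e^{-ms\kappa_i/4}$. Summing over $m$ finishes the proof.
\end{proof}

\subsection{Inverse Probability Bound}

The analysis of \cite{batched} bounds the second moment of $1/(1-q_1)$ by using a posterior whose variance is large relative to the rewards. With the exact Gaussian posterior that moment is infinite, so we need a precise tail estimate instead.

Consider arm $1$ after $m$ pulls. Let $G_m=-\log\Pi_t(\theta_1>y_0)$ in the Gaussian model, and $G_m=-\log p_m(y_0)$ in the bounded model. In both cases $G_m$ is a function of $Y_{1,1},\dots,Y_{1,m}$. By \eqref{pseudo},
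\begin{equation}\label{weight}
\frac1{1-q_1(t)}\le\chi_0e^{G_m}\qquad\text{when }N_1(t)=m.
\end{equation}

\begin{proposition}\label{propinverse}
For $m\ge1$ and $x\ge2$,
\begin{equation}\label{Gtail}
\Prob(G_m>x)\le2\exp\big(-x-\sqrt{\kappa_1mx/2}\big).
\end{equation}
Consequently, $\sum_{m\ge1}\Ex(e^{G_m}-e^2)_+\le C\log(\Lambda)/\kappa_1$.
\end{proposition}

\begin{proof}
In the Gaussian model, $\Prob(G_m>x)=Q(z+\sqrt{2m\kappa_1})$, where $Q(z)=e^{-x}$. By \eqref{tails} we have $z\ge\sqrt x/2$, and the last inequality in \eqref{tails} gives \eqref{Gtail}.

In the bounded model, $G_m=0$ if $\mu_1=1$, so assume that $\mu_1<1$. Put $Y_{1,0}=1$, $\varepsilon=\mu_1-y_0$, and
\[
X_k=Y_{1,k}-y_0\quad(0\le k\le m),\qquad d=-\frac1{m+1}\sum_{k=0}^mX_k .
\]
In the notation of Appendix \ref{gaffke}, $e^{-G_m}=p(X)$. We construct two valid $p$-values and show that on the event $\{G_m>x\}$ at least one of them is small.

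The first is $p(X-\varepsilon)$. It is valid because $\Ex(X_k-\varepsilon)=0$ for $k\ge1$. Given the rewards, let $\Gamma(s)=-\log p(X-s)$. This is minus the logarithm of the upper tail at $s$ of a Dirichlet average of the $X_k$, whose mean is $-d$. By Appendix \ref{logconcave}, $\Gamma$ is convex and nondecreasing, with $\Gamma(-d)\le1$. If $\Gamma(0)=G_m>x\ge2$, then $d>0$ and $\Gamma(\varepsilon)\ge x+\varepsilon(x-1)/d$. Hence
\begin{equation}\label{first}
p(X-\varepsilon)\le\exp\Big(-x-\frac{\varepsilon x}{2d}\Big).
\end{equation}

For the second, write $\kappa_1=\Ex\log(1+\lambda X_1)$ with an optimal $\lambda\in(0,1/y_0]$, and note that $\kappa_1\le\lambda\varepsilon$. Almost surely $1+\lambda X_k>0$. Let $Z_k=X_k/(1+\lambda X_k)$. Then $Z_k\le Z_0$, and $\Ex Z_k\ge0$ by (F2), so $p(Z)$ is valid. Given the rewards, dividing each $E_k$ by $1+\lambda X_k$ amounts to tilting by $e^{-\lambda\Sigma}$, where $\Sigma=\sum_{k=0}^mE_kX_k$. On $\{G_m>x\}$ we therefore have
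\begin{equation}\label{second}
p(Z)=\Ex\big[e^{-\lambda\Sigma}\ind(\Sigma\ge0)\,\big|\,X\big]\prod_{k=0}^m(1+\lambda X_k)\le p(X)e^{-\lambda(m+1)d}\le e^{-x-\lambda md}.
\end{equation}

The product of $\varepsilon x/(2d)$ and $\lambda md$ is at least $\kappa_1mx/2$. So on $\{G_m>x\}$, one of the two $p$-values in \eqref{first} and \eqref{second} is at most $\exp(-x-\sqrt{\kappa_1mx/2})$. A union bound proves \eqref{Gtail}.

Finally, integrating \eqref{Gtail} gives
\[
\Ex(e^{G_m}-e^2)_+=\int_2^\infty e^x\,\Prob(G_m>x)\,dx\le\frac8{\kappa_1m}\big(1+\sqrt{\kappa_1m}\big)e^{-\sqrt{\kappa_1m}} .
\]
The sum over $m$ is at most $C\kappa_1^{-1}\log(e+1/\kappa_1)$, and $1/\kappa_1\le\Lambda$.
\end{proof}

\subsection{Completing the Proof}

The left side of Lemma \ref{lemcharge} equals $\Ex\sum_{t=K}^{T-1}u_{A_{t+1}}(t)$. We assign the term at time $t$ to the pair $(i,m)$ with $i=A_{t+1}$ and $m=N_i(t)$. Each pair is used at most once.

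If $(i,m)$ is not bad, then $q_i(t)\le et\,e^{-m\kappa_i/4}$, by \eqref{tails} or by \eqref{pseudo} and \eqref{onearm}. In that case arm $i$ can be unsettled only if
\[
m\le\frac4{\kappa_i}\big(x+1+(1+a)\log T\big).
\]
By Proposition \ref{propbad} and Jensen's inequality, the expected number of nonzero terms assigned to arm $i$ is at most
\[
\frac C{\kappa_i}\big(x+(1+a)\log\Ex[T]+\log\Lambda\big).
\]
For $i\ge2$, each such term equals one. For $i=1$, it is at most $e^2\chi_0+\chi_0(e^{G_m}-e^2)_+$ by \eqref{weight}. Summing over the arms, and using Proposition \ref{propinverse} and \eqref{level}, proves the lemma.

\section{Proof of Lemma \ref{lemstable}}\label{pstable}

It is enough to show that, for both signs, all arms $i$, all $t\ge K$ and all $m\le t$,
\begin{equation}\label{stable}
\Big|\sqrt{m\kappa^\pm(\hat F_{i,m},y)}-\sqrt{m\kappa^\pm(F_i,y)}\Big|\le C(\xi+\log t)^{\gamma/2}.
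\end{equation}
Here $y$ ranges over $\mathbb R$ in the Gaussian model and over $[1/t,1-1/t]$ in the bounded model. The lemma then follows from the triangle inequality in $\mathbb R^2$ and (F1).

In each model we define statistics $\xi_{i,m}\ge0$ with $\Prob(\xi_{i,m}>x)\le4(m+1)e^{-x}$, and we set
\[
\xi=\sup_{i,m}\big(\xi_{i,m}-3\log(Km)\big)_+ .
\]
A union bound gives $\Prob(\xi>x)\le Ce^{-x}$. Moreover $\xi_{i,m}\le\xi+6\log t$ whenever $m,K\le t$. In the Gaussian model we take $\xi_{i,m}=m(\mu(\hat F_{i,m})-\mu_i)^2/2$, and \eqref{stable} is immediate.

In the bounded model, generate the rewards from independent uniform variables by the quantile transform. Let $\hat\nu$ be the empirical law of the first $m$ uniform variables of arm $i$. Define $\xi_{i,m}$ as the maximum of $m(\sqrt{\hat\nu(I)}-\sqrt{|I|})^2$ over the intervals $I=[0,k/m]$ and $I=[k/m,1]$ with $0\le k\le m$. The required tail bound follows from the binomial Chernoff bound and $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$. Rounding an endpoint to the grid changes $\sqrt{|I|}$ by at most $1/\sqrt m$. Hence every half-line $I$ satisfies
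\[
\Big|\sqrt{\hat F_{i,m}(I)}-\sqrt{F_i(I)}\Big|\le r:=\min\{1,\sqrt{u/m}\},\qquad u=C(\xi+\log t).
\]

Let $(P,P')$ be $(F_i,\hat F_{i,m})$ in either order. By reflection it suffices to treat $\kappa=\kappa^-(P,y)$ and $\kappa'=\kappa^-(P',y)$. Take $f$ from (F2) for $P$, and let
\[
g=\log\big(1/t+(1-1/t)e^f\big).
\]
This is another admissible integrand, so $\kappa'\ge\Ex_{P'}g$. It is monotone in the reward, it lies between $0$ and $f$, and it satisfies $|g|\le\log t$ and $g\ge f-2/t$. In particular $\Ex_P\phi(g)\le\kappa$. Since $\phi(s)\le\phi(-s)$ for $s\ge0$, for either sign we get
\[
\int_0^\infty(1-e^{-s})P(\pm g>s)\,ds\le\kappa .
\]
Also $\int_{1/t}^{\log t}(1-e^{-s})^{-1}ds\le2\log t$. By the Cauchy--Schwarz inequality,
\[
\int_0^{\log t}\sqrt{P(\pm g>s)}\,ds\le\frac1t+\sqrt{2\kappa\log t}.
\]
The sets $\{\pm g>s\}$ are half-lines, and on a half-line $|P(I)-P'(I)|\le2r\sqrt{P(I)}+r^2$. Integrating over $s$ gives
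\[
\kappa'\ge\kappa-\frac2t-4r\Big(\frac1t+\sqrt{2\kappa\log t}\Big)-2r^2\log t .
\]
Multiplying by $m\le t$, we obtain $m\kappa'\ge m\kappa-C\sqrt{m\kappa\,u\log t}-Cu\log t$. Therefore $\sqrt{m\kappa}\le\sqrt{m\kappa'}+C\sqrt{u\log t}$. Since the order of $P$ and $P'$ was arbitrary, \eqref{stable} follows.

\section{Proof of Theorem \ref{thm3}}\label{pthm3}

We show that a poor start of arm $1$ leaves the algorithm comparing the two tied arms for a long time. Let $z$ be larger than a constant depending only on $\beta$. Set $n=n(z)=c_1/Q(z)$, where $c_1$ is a small constant chosen below. For integers $1\le m\le z^{2/3}$, define
\[
\mathcal E_m=\Big\{\mu(\hat F_{1,m})\le-\frac z{\sqrt m},\quad\max_{k\le m}Y_{1,k}\le-\sqrt z,\quad Y_{1,m+1}>-\sqrt z\Big\}.
\]
These events are disjoint. The residuals $Y_{1,k}-\mu(\hat F_{1,m})$ are independent of the empirical mean. For large $z$, they are all below $z^{2/3}-\sqrt z$ with probability at least $1/2$. Since $z/\sqrt m\ge z^{2/3}$, we get $\Prob(\mathcal E_m)\ge Q(z+\Delta\sqrt m)/4$. We will prove that $\Prob(\tau>n\mid\mathcal E_m)\ge1/2$, which gives
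\begin{equation}\label{taillower}
\Prob(\tau>n(z))\ge\frac18\sum_{1\le m\le z^{2/3}}Q(z+\Delta\sqrt m).
\end{equation}

\paragraph{The tied arms.}
For $j=2,3$, let $Z_{j,k}=\sqrt k\,\mu(\hat F_{j,k})$. We embed the partial sums in a Brownian motion. The law of the iterated logarithm at infinity, and at zero after rescaling time by $n$, gives an absolute constant $C_3$ with the following property. With probability at least $0.9$, for both $j=2,3$ and all $1\le k\le n$,
\begin{equation}\label{lil}
Z_{j,k}^2\le C_3+\min\big\{4\log\log(ek),\ \tfrac14\log(n/k)\big\}.
\end{equation}
This event is independent of $\mathcal E_m$. We now condition on all rewards, assuming that $\mathcal E_m$ and \eqref{lil} hold, and let the sampling rule run without stopping. Write $Z_j=Z_{j,N_j(t)}$.

Take $\delta_0=e^{-C_3}$. While $N_1(t)\le m$, the empirical mean of arm $1$ is negative. Choosing $y=0$ in the definition of $W$ shows that $\hat W_t(1,2)$, $\hat W_t(2,3)$ and $\hat W_t(3,2)$ are at most $(Z_2^2+Z_3^2)/2$. For $t\le n$, this is at most $h(t,\delta)$ by \eqref{lil}. So $\tau\le n$ is possible only if arm $1$ receives its $(m+1)^{st}$ pull by time $n$. The conditional probability of that event is
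\begin{equation}\label{escape}
\sum_{3\le t\le n-1}\Ex\big[\ind(N_1(t)=m)\,\psi_1(t)\big],
\end{equation}
where the expectation is over the randomness of the algorithm.

\paragraph{The chance of pulling arm 1.}
By \eqref{tails}, both $1-\alpha_2$ and $1-\alpha_3$ are at least $Q\big(\sqrt{Z_2^2+Z_3^2}\big)\ge e^{-Z_2^2-Z_3^2}/4$. When $N_1(t)=m$, equation \eqref{cycle} and $\alpha_1\le\Pi_t(\theta_1\ge\theta_2)$ give
\[
\psi_1\le v_1\le5e^{Z_2^2+Z_3^2}Q(\zeta_t),\qquad
\zeta_t=\frac z{\sqrt{1+m/N_2(t)}}-|Z_2|\min\Big\{1,\sqrt{\frac m{N_2(t)}}\Big\}.
\]
For $t\le z^5$ and large $z$, \eqref{lil} gives $\zeta_t\ge z^{2/3}/2$ and $e^{Z_2^2+Z_3^2}\le C\log^8z$. These times contribute at most $Cz^5\log^8(z)\,e^{-z^{4/3}/8}$ to \eqref{escape}, which tends to zero as $z\to\infty$.

Now let $t>z^5$. For $j=2,3$, every cycle contains arm $1$ or arm $j$, so $\psi_1+\psi_j\ge b$ in every round. By the Azuma--Hoeffding inequality, $N_1(t)+N_j(t)\ge bt/2$ for both $j$, except with probability $2e^{-b^2t/2}$. The sum of these exceptional probabilities over $t>z^5$ also tends to zero.

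Outside the exceptional event, $N_1(t)=m$ implies $N_2(t),N_3(t)\ge bt/4$. By \eqref{lil}, we then have $|Z_2|\le Ct^{1/6}$ and $e^{Z_2^2+Z_3^2}\le C\sqrt{n/t}$. For large $z$,
\[
\zeta_t\ge z-Cz^{5/3}/t-Cz^{1/3}t^{-1/3}\ge z-1/z .
\]
By \eqref{tails}, $Q(z-1/z)\le CQ(z)$. The remaining contribution to \eqref{escape} is therefore at most
\[
CQ(z)\sum_{t\le n}\sqrt{n/t}\le CnQ(z)=Cc_1,
\]
where $C$ does not depend on $c_1$. We choose $c_1$ so that this is at most $0.2$. For large $z$, the sum \eqref{escape} is then at most $0.4$. Hence $\Prob(\tau>n\mid\mathcal E_m)\ge0.9\times0.6>1/2$, which proves \eqref{taillower}.

\paragraph{Moments of the stopping time.}
The term $m=1$ of \eqref{taillower} gives
\[
\Ex[\tau^r]\ge n(z)^r\,\Prob(\tau>n(z))\ge\frac{c_1^r\,Q(z+\Delta)}{8\,Q(z)^r}.
\]
For $r>1$ this tends to infinity with $z$, which proves \eqref{lb2}.

For \eqref{lb1}, let $\Delta$ be small and $\Delta^{-3/4}\le z\le\Delta^{-1}$. Every $m\le(\Delta z)^{-2}$ satisfies $m\le z^{2/3}$ and $Q(z+\Delta\sqrt m)\ge Q(z+1/z)\ge cQ(z)$. Thus \eqref{taillower} gives $\Prob(\tau>n(z))\ge cQ(z)/(\Delta z)^2$. Mills' inequality gives $n'(z)\ge c_1z/Q(z)$, and so
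\[
\Ex[\tau]\ge\int_{\Delta^{-3/4}}^{\Delta^{-1}}\Prob(\tau>n(z))\,n'(z)\,dz\ge\frac c{\Delta^2}\int_{\Delta^{-3/4}}^{\Delta^{-1}}\frac{dz}z=\frac{c\log(1/\Delta)}{4\Delta^2}.
\]
This proves \eqref{lb1}.

\end{document}
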